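\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{Optimal Orthogonal Networks for Copying\\ with Fixed and Variable Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henaff, Szlam and LeCun constructed a random orthogonal linear RNN which, if it is wide enough, repeats $S$ symbols from an alphabet of size $K$ after a fixed delay with high probability. They left the case of a variable delay open. We determine what this architecture can do in both cases. For a fixed delay and $K,S\ge2$, the least width that copies every word is exactly $S$, and a signed permutation matrix attains it. If the delay is uniform on $L\ge2$ consecutive values, no width suffices. The best accuracy is then $1/K+\Theta(1/\sqrt{\min(L,S)})$ with absolute constants, and we find the best cross-entropy asymptotically as $L/S\to\infty$. Adding $l_2$ pooling to the decoder removes the obstruction: an orthogonal network with at most $7S$ units copies every word at every admissible delay.
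\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) must carry everything it knows about the past in its hidden state. Repeated multiplication by the transition matrix tends to shrink or amplify both this state and its gradients \cite{BSF}. Orthogonal and unitary transitions avoid both effects. A standard test for them is the copy problem \cite{HS,ASB}, in which the network reads a word of length $S$ over $K$ symbols, waits about $T$ steps, and repeats the word after a delimiter. Trained orthogonal and unitary networks pass this test with delays in the thousands \cite{Wisdom,Lezcano}.

Henaff, Szlam and LeCun \cite{HSL} explained such successes with an explicit network that has linear transitions (an LT-RNN). It superposes random symbol vectors in $d$ rotating planes. The interference between symbols has variance about $S/d$, so recall succeeds with high probability when $d$ is large relative to $S$ and $K$. The network relies on knowing when the delimiter will come. For a randomly placed delimiter those authors knew no explicit LT-RNN solution of size bounded in $T$, and their trained LT-RNNs failed, with or without $l_2$ pooling.

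We strengthen their result in three ways. Theorem~\ref{thm:fixed} replaces the random construction by a deterministic one that is correct on all words and has the minimum possible width, $S$. Theorem~\ref{thm:var} treats any window of delimiter positions. It gives matching upper and lower bounds, over LT-RNNs of all widths, for accuracy, cross-entropy and whole-word recall. In particular, no LT-RNN solves the variable length problem. Theorem~\ref{thm:pool} shows that the pooled architecture of \cite{HSL} does solve it, with at most $7S$ units.

Several other works study the memory of linear recurrences. Shift registers appear in \cite{WLS}. Frady, Kleyko and Sommer \cite{FKS} analyze random orthogonal superposition in detail, and their Gaussian approximation gives a width of order $S\log(KS)$ for recalling a whole word. Orvieto et al.\ \cite{Orvieto} show that a linear recurrence can store its input without loss, for use by a nonlinear decoder. Jelassi et al.\ \cite{Jelassi} bound the number of bits needed to copy. Uselis, Dittadi and Oh \cite{UDO} show that $S$ dimensions are necessary and sufficient to decode $S$ attributes of a static vector, with a separate affine classifier for each. Our width lower bound is the same geometric fact. The new part of Theorem~\ref{thm:fixed} is that a recurrence attains it, with one decoder and no units spent on timing. The bounds of \cite{FOB,Lizaire} concern a different task, delaying a continuous stream by a known lag. Finally, Gu and Dao \cite{GD} argue informally that time-invariant models cannot copy irregularly spaced inputs. We know of no earlier tight bounds for a random recall time.

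\section{Architectures}

Write $[K]=\{1,\dots,K\}$. The input tokens are the symbols in $[K]$, a blank $0$ and a delimiter $\star$. At time $t$ the network produces scores $y_t(0),\dots,y_t(K)$. It is \emph{correct} at that time if the target has strictly the largest score. The delimiter is never a target, so we give it no score.

\subsection{LT-RNN}

An LT-RNN with $n$ units has a vector $u_a\in\R^n$ for each token $a$, a transition matrix $V$ and a decoder $W$. On input $a_1,a_2,\dots$ it computes
\begin{equation}\label{eq:lt}
h_0=0,\qquad h_t=Vh_{t-1}+u_{a_t},\qquad y_t=Wh_t .
\end{equation}
An input bias or input nonlinearity only changes the vectors $u_a$. We call the network orthogonal if $V$ is. All our constructions are orthogonal, while our impossibility results allow every $V$.

\subsection{LT-RNN with $l_2$ pooling}

The pooled model of \cite{HSL}, with pool size two, has the same recurrence and an even number of units. Its decoder is
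\[
y_t=W_Ih_t+W_PP(h_t),\qquad P(h)_i=\sqrt{h_{2i-1}^2+h_{2i}^2}.
\]

\section{Tasks}

Throughout, $K,S\ge2$ and $T\ge1$. The input has length $T+2S$ and begins with a uniformly random word $x\in[K]^S$. All later tokens are blank, except for a delimiter at a time $\tau$ with $S<\tau\le T+S$. The target at time $\tau+j$ is $x_j$, for $j\in[S]$. We call these the \emph{recall times}. At all other times the target is blank. A network \emph{solves} a task if it is correct at all times on all possible inputs.

\subsection{Copying Problem}

In the original problem $\tau=T+S$.

\begin{theorem}\label{thm:fixed}
An orthogonal LT-RNN with $S$ units solves the copying problem. The target always leads the other scores by at least $1/4$, and all hidden values are integers of magnitude at most $23K^2$.

Conversely, an LT-RNN with $n$ units recalls the whole word with probability at most $2^{-S}\sum_{i\le n}\binom Si$. Hence no LT-RNN with fewer than $S$ units solves the problem.
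\end{theorem}

\subsubsection{a solution mechanism}

Let $e_0,\dots,e_{S-1}$ be the standard basis of $\R^S$, and extend the indices to all integers by $e_{i+S}=-e_i$. Define $Ve_i=e_{i+1}$. This is a signed cyclic shift with $V^S=-I$. Put
\[
A=4K,\qquad B=20K^2,\qquad q=-Ae_0+Be_{-1},\qquad \eta=A\sum_{i=1}^Se_{-i},
\]
and take the input vectors
\[
u_0=q-Vq,\qquad u_\star=u_0+\eta,\qquad u_k=\tfrac12u_0+k\,e_{-\tau}\quad(k\in[K]).
\]
The decoder reads two coordinates, $v=\langle e_0,h\rangle$ and $z=\langle e_{-1},h\rangle/B$, and returns
\[
y(k)=kv-\tfrac12k^2z\qquad(0\le k\le K).
\]

The idea is that blank inputs make the state rotate about $q$ instead of the origin. One coordinate of $q$ keeps $z$ near $1$, so that the decoder rounds $v$ to the nearest label. The other keeps $v$ negative, so that the output is blank. The delimiter cancels this negative offset for the next $S$ steps, during which the stored symbols pass through $v$ in order.

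To verify this, let
\[
d_t=\sum_{i\le\min(t,S)}x_i\,e_{t-i-\tau}.
\]
Its terms occupy different coordinates, so $\|d_t\|_\infty\le K$. Induction on \eqref{eq:lt} gives the following.
\begin{itemize}
\item For $1\le t\le S$, we have $h_t=\frac12(q-V^tq)+d_t$. Since $\langle e_0,V^tq\rangle=A\mathbf 1_{t=S}+B\mathbf 1_{t=1}\ge0$, we get $v\le-A/2+K=-K$.
\item For $S\le t<\tau$, we have $h_t=q+d_t$, so $v\le-A+K$.
\item At time $\tau$, we have $h_\tau=q+\eta+d_\tau$ and $\langle e_0,\eta\rangle=-A$, so $v\le-2A+K$.
\item At time $\tau+j$ with $j\in[S]$, we have $h_{\tau+j}=q+\sum_{i=1}^S(A+x_i)e_{j-i}$, so $v=x_j$. Also $|z-1|\le(A+K)/B=1/(4K)$.
\end{itemize}
All coordinates are integers of magnitude at most $B+A+K\le23K^2$, and $|z|\le9/8$ at all times. For $t\le\tau$ and $k\ge1$ it follows that $y(k)\le k(-K+9K/16)\le-7/8$, whereas $y(0)=0$. At time $\tau+j$, every $k\ne x_j$ in $\{0,\dots,K\}$ satisfies
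\[
y(x_j)-y(k)=\tfrac12(x_j-k)^2+\tfrac12(1-z)(x_j-k)(x_j+k)\ge|x_j-k|\left(\tfrac12-\tfrac14\right)\ge\tfrac14 .
\]
This proves the first part of Theorem~\ref{thm:fixed}.

\subsubsection{optimality of the mechanism}

Generate each $x_j$ by choosing a uniform pair of distinct symbols and then tossing a coin between them. Condition on the pairs. At time $\tau+j$, the difference between the scores of the $j$th pair is an affine function of $h_\tau\in\R^n$. Different correctly recalled words give different strict sign patterns of these $S$ functions. Since $S$ hyperplanes cut $\R^n$ into at most $\sum_{i\le n}\binom Si$ regions \cite{Buck}, at most this many of the $2^S$ outcomes are recalled. \qed

\medskip
Thus even success probability $1/2$ requires $n\ge(S-1)/2$. Our network uses $O(\log K)$ bits per unit, so its total storage is also within a constant factor of the $S\log_2K$ bits in the word.

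\subsection{Variable Length Copy Problem}

Now fix $1\le L\le T$, and let $\tau$ be independent of $x$ and uniform on
\[
D=\{T+S-L+1,\dots,T+S\}.
\]
The case $L=1$ is the copying problem, and $L=T$ is the variable length problem of \cite{HSL}. Put $M=\min(L,S)$. We use three measures of performance.
\begin{itemize}
\item $\mathrm{Acc}$ is the expected fraction of recall times at which the network is correct.
\item $\mathrm{Gain}$ is $\ln K-\mathcal L/S$, where $\mathcal L$ is the expected softmax cross-entropy summed over all times. The usual baseline, which gets the blanks right and guesses the symbols, has gain $0$.
\item $\mathrm{Word}$ is the probability of being correct at all $S$ recall times.
\end{itemize}
A star denotes the supremum over LT-RNNs of all widths. For $m$ independent uniform symbols $x_1,\dots,x_m$ with counts $N_1,\dots,N_K$, define
\[
\gamma(m)=\sup_{\beta\in\R}\ \E\ln\frac{Ke^{\beta N_{x_1}}}{\sum_ke^{\beta N_k}} .
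\]

\begin{theorem}\label{thm:var}
If $L\ge2$, no LT-RNN solves the problem. For all $K,S,T,L$ the following hold.
\begin{enumerate}
\item[(a)] With an absolute constant $C$,
\[
\frac1K+\frac1{16\sqrt M}\le\mathrm{Acc}^*\le\frac1K+\frac C{\sqrt M}.
\]
\item[(b)] We have
\[
\gamma(M)\le\mathrm{Gain}^*\le\Big(1+\frac{8M}{\max(L,S)}\Big)\gamma(M),
\]
and for every $m\ge1$,
\begin{equation}\label{eq:gamma}
\frac14\ln\Big(1+\frac{K-1}m\Big)\le\gamma(m)\le\ln\Big(1+\frac{K-1}m\Big).
\end{equation}
\item[(c)] For every integer $0\le r<S$,
\[
\frac{\lceil L/S\rceil}L\le\mathrm{Word}^*\le\frac{\lceil L/(S-r)\rceil}L+7\Big(\frac34\Big)^{r/2}.
\]
\end{enumerate}
The three lower bounds already hold for orthogonal networks with $(K+2)S+3$ units that are correct at all non-recall times.
\end{theorem}

By (b), the best gain on the benchmark $L=T$ tends to exactly $\gamma(S)$ as $T\to\infty$. By (c) with $r=\lceil\sqrt S\rceil$, we have $\mathrm{Word}^*=(1+o(1))/S$ when $S$ and $L/S$ both tend to infinity.

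\subsubsection{a partial solution mechanism}\label{sec:mech}

The network has a register that stores the word, and a timer that computes where the required symbol lies. Let $b_i$, with $i$ taken modulo $S$, be the standard basis of $\R^S$. A \emph{ring} is a block of $S$ units with transition $b_i\mapsto b_{i+1}$.

The \emph{timer} has $2S+3$ units in four orthogonal blocks. Tokens not mentioned add zero.
\begin{itemize}
\item One unit has transition $1$, and each symbol adds $1/S$ to it. It holds $c_t=\min(t/S,1)$, which supplies the constant $1$ at recall times.
\item Every token adds $b_1-b_0$ to a ring, which therefore holds $b_t-b_0$.
\item The delimiter adds $b_0$ to a second ring, which holds $b_{t-\tau}$ for $t\ge\tau$.
\item The delimiter adds a unit vector to a plane that rotates by $\theta=\pi/(T+2S)$ at each step.
\end{itemize}
The quantity
\[
G_t=\mathbf 1_{t\ge\tau}\cos\Big(\theta\Big(t-\tau-\frac{S+1}2\Big)\Big)-c_t\cos\frac{\theta S}2
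\]
is a fixed linear function of the state. All the angles lie in $[-\pi,\pi]$, so $G_t$ is positive at recall times and negative at all other times. We give the blank the score $-\Lambda G_t$. There are finitely many inputs, so for any symbol scores and large $\Lambda$ the blank wins exactly at the non-recall times. As $\Lambda\to\infty$, its softmax probability tends to $1$ at those times and to $0$ at recall times. It remains only to define the symbol scores at recall times.

At time $t=\tau+j$, let $\rho\in[S]$ be congruent to $t$ modulo $S$. Both $\rho$ and $j$ are fixed linear functions of the timer, and so is the \emph{pointer}
\[
p=\rho-j\in\{1-S,\dots,S-1\},\qquad p\equiv\tau\pmod S .
\]
The pointer does not depend on $x$. It takes at most $2M$ values, because $D$ meets $M$ residue classes.

The \emph{register} consists of $K$ more rings, and symbol $k$ adds $b_0$ to the $k$th. At time $t\ge S$, slot $t-i$ holds $x_i$ in one-hot form. So at every recall time the target is in slot $p$ modulo $S$.

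\paragraph{Cross-entropy and whole words.}
Let $y(k)$ be $\beta$ times the number of occurrences of $k$ in the $M$ slots congruent to elements of $D$. These slots hold $M$ independent uniform symbols, one of which is the target. Hence $\mathrm{Gain}^*\ge\gamma(M)$. If instead we always read slot $\min D$, the word is recalled for $\lceil L/S\rceil$ values of $\tau$. This gives the lower bound in (c).

\paragraph{Accuracy.}
A linear decoder cannot follow the pointer. It can, however, use the pointer to select a group of symbols, and each group can watch its own slots.

Given an integer $R\ge1$, split the ordered list of pointer values into at most $R$ nonempty consecutive runs of length at most $\lceil2M/R\rceil$. Assign disjoint groups of symbols to the runs. Let $\vartheta_i$ be a half-integer between runs $i$ and $i+1$, and put $\lambda_s(p)=\sum_{i<s}(p-\vartheta_i)$. If $p$ lies in run $s$, then $\lambda_s(p)$ is nonnegative and exceeds every other $\lambda_{s'}(p)$ by at least $1/2$.

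Let $N_{s,k}$ count the occurrences of $k$ in the distinct slots named by run $s$. For $k$ in group $s$, set
\[
y(k)=2(S+1)\lambda_s(p)+N_{s,k}+\frac k{2K}.
\]
Give unassigned symbols the score $-1$. When $p$ is in run $s$, the winner is a member of group $s$ with the largest count. Suppose the run names $w$ distinct slots. The winner is a symmetric function of their contents, so it equals the target with probability $\E\max_kN_{s,k}/w$, where $k$ ranges over group $s$.

Put $b=\lceil\sqrt{2M}\rceil$, so that $b\le2\sqrt M$. If $K\ge6b$, take $R=b$ and groups of $\lfloor K/b\rfloor$ symbols. Then $w\le b$, and each group is a fraction $\alpha\ge1/(2b)$ of the alphabet. The success probability is at least
\[
\frac{1-(1-\alpha)^w}w\ge\frac{\alpha}{1+\alpha w}\ge\frac1{3b}\ge\frac1K+\frac1{12\sqrt M}.
\]

If $K<6b$, take $R=\lfloor K/2\rfloor$ and groups of two symbols, so that $w\le6M/K+1$. The difference $Z$ of the two counts has $\E Z^2=\sigma^2=2w/K$ and $\E Z^4\le\sigma^2+3\sigma^4$. H\"older's inequality gives $\E|Z|\ge\sigma^2/\sqrt{1+3\sigma^2}$. The success probability is
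\[
\frac1K+\frac{\E|Z|}{2w}\ge\frac1K+\frac1{\sqrt{K^2+6wK}}\ge\frac1K+\frac1{\sqrt{252M}},
\]
where we used $K\le12\sqrt M$. This proves the lower bound in (a).

\subsubsection{optimality of the mechanism}

Fix any LT-RNN and keep only its $K$ symbol scores. By \eqref{eq:lt}, at a recall time $t=\tau+j$ they equal
\begin{equation}\label{eq:add}
f_t(x)+g_j .
\end{equation}
Here $f_t(x)$ is the score vector obtained when the delimiter is replaced by a blank, and $g_j$ consists of the symbol coordinates of $WV^j(u_\star-u_0)$.

The offsets possible at time $t$ form the set $J_t=\{j\in[S]:t-j\in D\}$. Let $m_t=|J_t|$. Then $\sum_tm_t=LS$ and $m_t\le M$. Exactly $L+S-1$ of the $m_t$ are nonzero, and at most $2M$ of those are smaller than $M$.

For $f\in\R^K$, form the word whose $j$th letter is the smallest maximizer of $f+g_j$. Let $\cC\subseteq[K]^S$ be the set of all such words. It is small, by the exchange argument familiar from cyclical monotonicity \cite{Rock}.

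\begin{lemma}\label{lem:hist}
For $J\subseteq[S]$, distinct restrictions to $J$ of words in $\cC$ are never rearrangements of each other. In particular there are at most $\binom{|J|+K-1}{K-1}$ such restrictions.
\end{lemma}

\begin{proof}
Let $z\in\cC$ come from $f$. After subtracting $\varepsilon k$ from $f(k)$ for a small $\varepsilon>0$, each $z_j$ is the unique maximizer of $f+g_j$. Let $z'_J$ be a different rearrangement of $z_J$. Sum the scores of each over $J$. The contributions of $f$ are equal, so
\[
\sum_{j\in J}g_j(z_j)>\sum_{j\in J}g_j(z'_j).
\]
If $z'$ were also in $\cC$, the reverse inequality would hold too.
\end{proof}

If $L\ge2$, some $J_t$ contains $\{1,2\}$. Solving the problem would then make both $(1,2)$ and $(2,1)$ restrictions of $\cC$ to $\{1,2\}$. This proves the first assertion of Theorem~\ref{thm:var}.

\paragraph{Accuracy.}
We must bound how well a word of $\cC$ can agree with a random word. A union bound over $\cC$ is too weak. The next proof uses the permutation argument of Vapnik and Chervonenkis \cite{VC} and Dudley's chaining \cite{Dudley}. Stopping the chain early and counting the remainder directly makes the error term independent of $K$.

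\begin{lemma}\label{lem:agree}
Put $\Phi(n)=\binom{n+K}K$. Let $\mathcal Z\subseteq[K]^m$ be nonempty, with at most $\Phi(|J|)$ restrictions to each $J\subseteq[m]$. For uniform $x\in[K]^m$, let $a(z)=|\{j:z_j=x_j\}|$. Then, with an absolute constant $C_0$,
\[
\E\max_{z\in\mathcal Z}a(z)\le\frac mK+C_0\sqrt m .
\]
\end{lemma}

\begin{proof}
Suppose first that $K\ge\sqrt m$. For integers $r\ge50\sqrt m$, a union bound over sets of $r$ positions gives
\[
\Pr\big(\max_za(z)\ge r\big)\le\binom mr\frac{\Phi(r)}{K^r}\le\Big(e^2m\Big(\frac1{rK}+\frac1{r^2}\Big)\Big)^r\le e^{-r},
\]
which suffices. From now on $K<\sqrt m$. We will use
\begin{equation}\label{eq:phi}
\ln\Phi(n)\le K\big(1+\ln(1+n/K)\big)\le2\sqrt{K(K+n)} .
\end{equation}

\emph{Step 1: random partitions.}
Draw independent uniform positions $Y_1,Y_2,\dots$ in $[m]$, independently of $x$. Call two words of $\mathcal Z$ \emph{$n$-equivalent} if they agree at $Y_1,\dots,Y_n$. Draw $r$ fresh independent uniform positions. Let $Q(n,r)$ be the probability that some two $n$-equivalent words differ at all the fresh positions.

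For any list of $n+r$ positions, at most $\Phi(n+r)^2$ subsets of its indices occur as the disagreement set of two words. Our event says that the last $r$ indices form such a set. The list is exchangeable, so
\begin{equation}\label{eq:Q}
Q(n,r)\le\Phi(n+r)^2\binom{n+r}r^{-1}\le\Phi(n+r)^2(r/n)^r .
\end{equation}

Put $n_i=K2^i$, so that $\ln\Phi(n_i)\le K(i+2)$. Let $\pi_iz$ be the lexicographically first word that is $n_i$-equivalent to $z$. Let $\delta_i$ be the largest fraction of positions at which two $n_i$-equivalent words differ. Then $\E\delta_i^r\le Q(n_i,r)$. Take $r=K(i+1)$. Since $r\le n_i$, we have $\Phi(n_i+r)\le\Phi(n_{i+1})\le e^{3r}$. Jensen's inequality and \eqref{eq:Q} give
\begin{equation}\label{eq:delta}
\E\delta_i\le e^6(i+1)2^{-i}.
\end{equation}

\emph{Step 2: the chain.}
Let $I$ be the least index with $Kn_I\ge e^{12}m$, and put $n=n_I$. Then $Kn<2e^{12}m$. Write
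\[
a(z)-\frac mK=\Big[a(\pi_0z)-\frac mK\Big]+\sum_{i=0}^{I-1}\big[a(\pi_{i+1}z)-a(\pi_iz)\big]+\big[a(z)-a(\pi_Iz)\big].
\]
We use a standard consequence of Bernstein's inequality \cite[Chapter 2]{BLM}. Suppose each of $N$ random variables has variance at most $v$ and is a sum of independent centered terms bounded by $1$ in absolute value. Then their maximum has mean at most $\sqrt{2v\ln N}+\ln N$.

Condition on $Y$. As $z$ varies, the first bracket ranges over at most $\Phi(n_0)$ such variables, of variance at most $m/K$. Its maximum has mean at most $2\sqrt m+2K$.

Since $\pi_{i+1}z$ determines $\pi_iz$, the $i$th middle bracket ranges over at most $\Phi(n_{i+1})$ such variables. The two words are $n_i$-equivalent, so the variance is at most $2m\delta_i/K$. Averaging over $Y$ and using \eqref{eq:delta}, the maximum of this bracket has mean at most
\[
2e^3(i+3)2^{-i/2}\sqrt m+K(i+3).
\]
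The sum of these bounds over $i<I$ is $O(\sqrt m+K2^{I/2})$. This is $O(\sqrt m)$, because $K2^{I/2}=\sqrt{Kn}$.

\emph{Step 3: the remainder.}
Let $X=\max_z[a(z)-a(\pi_Iz)]$. If $X\ge r$, there are a word $z$ and a set $J$ of $r$ positions such that $x_J=z_J$ and $z$ differs from $\pi_Iz$ throughout $J$.

The family of $r$-sets throughout which some two $n$-equivalent words differ depends only on $Y$. Its expected size is at most $Q(n,r)m^r/r!$. For each such set $J$, the probability that $x_J$ is a restriction of $\mathcal Z$ is at most $\Phi(r)/K^r$.

Let $r\ge\sqrt{Kn}$, so that $r\ge K$. Then $\Phi(r)\le2^{r+K}\le e^{2r}$, and \eqref{eq:phi} gives $\Phi(n+r)\le e^{4r}$. By \eqref{eq:Q},
\[
\Pr(X\ge r)\le\Big(\frac{em}r\Big)^re^{8r}\Big(\frac rn\Big)^r\frac{e^{2r}}{K^r}=\Big(\frac{e^{11}m}{Kn}\Big)^r\le e^{-r}.
\]
Hence $\E X\le\sqrt{Kn}+2=O(\sqrt m)$.
\end{proof}

Fix $t$ and $x$. By \eqref{eq:add}, a single word of $\cC$ agrees with $x$ at every offset $j\in J_t$ for which the network is correct. Lemma~\ref{lem:hist} lets us apply Lemma~\ref{lem:agree} to the restriction of $\cC$ to $J_t$. Therefore
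\[
\mathrm{Acc}\le\frac1{LS}\sum_t\Big(\frac{m_t}K+C_0\sqrt{m_t}\Big)\le\frac1K+\frac{C_0(L+S)\sqrt M}{LS}\le\frac1K+\frac{2C_0}{\sqrt M}.
\]
This completes (a).

\paragraph{Cross-entropy.}
We first prove \eqref{eq:gamma}. Put $u=(K-1)/m$, so that $\E N_{x_1}=(1+u)m/K$. Given the counts, $x_1$ has distribution $N/m$. Gibbs' and Jensen's inequalities give
\[
\gamma(m)\le\E\ln(KN_{x_1}/m)\le\ln(1+u).
\]
For the other direction take $\beta=\ln(1+u)$. Then $\E e^{\beta N_k}=(1+u/K)^m\le e^{mu/K}$, and Jensen's inequality gives
\[
\gamma(m)\ge\frac mK\big((1+u)\ln(1+u)-u\big)\ge\frac{mu}{2K}\ln(1+u)\ge\frac14\ln(1+u).
\]
The middle step uses $\ln(1+u)\ge2u/(2+u)$.

Now let $\ell(y,k)=\ln\sum_{k'\in[K]}e^{y(k')}-y(k)$. Discarding the blank score and the non-recall times only lowers the loss, so
\[
\frac{\mathcal L}S\ge\frac1{LS}\sum_tF_t,\qquad F_t=\sum_{j\in J_t}\E\,\ell(f_t(x)+g_j,x_j).
\]
Fix $t$. Up to a constant vector, $f_t(x)=\sum_{i=1}^SH_i(x_i)$ for some maps $H_i:[K]\to\R^K$. By convexity, replacing the terms with $i\notin J_t$ by their means does not increase $F_t$. Absorb all constant vectors into the $g_j$.

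Regard the result as a function of unconstrained parameters $(H_j,g_j)_{j\in J_t}$. It is convex, and invariant under permuting $J_t$ and under relabelling the alphabet. Averaging the parameters over these symmetries does not increase it. After averaging, and up to multiples of the all-ones vector, each $g_j$ is zero and each $H_j(k)$ is $\beta$ times the $k$th basis vector, with one common $\beta$. Multiples of the all-ones vector do not affect $\ell$. Hence $F_t\ge m_t(\ln K-\gamma(m_t))$, and
\[
\mathrm{Gain}\le\frac1{LS}\sum_{t:\,m_t>0}m_t\gamma(m_t).
\]
The times with $m_t=M$ contribute at most $\gamma(M)$ to the right side. The function $m\ln(1+(K-1)/m)$ increases with $m$, so \eqref{eq:gamma} gives $m_t\gamma(m_t)\le4M\gamma(M)$ for each of the at most $2M$ other times. These contribute at most $8M^2\gamma(M)/(LS)$, which completes (b).

\paragraph{Whole words.}
For $1\le d<S$, let $\mathcal E_d$ be the event that, for every $j\le S-d$, the pair $(x_j,x_{j+d})$ is a restriction of $\cC$ to $\{j,j+d\}$. Suppose $x$ is recalled both with delimiter time $\tau$ and with delimiter time $\tau+d$. Then \eqref{eq:add}, at the times $\tau+d+j$, shows that $\mathcal E_d$ holds.

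By Lemma~\ref{lem:hist}, each pair meets its condition with probability at most $(K+1)/(2K)\le3/4$. The pairs $\{j,j+d\}$ are the edges of disjoint paths, so at least $(S-d)/2$ of them can be chosen disjoint. Thus $\Pr(\mathcal E_d)\le(3/4)^{(S-d)/2}$. The sum of these bounds over $d<S-r$ is at most $7(3/4)^{r/2}$. Outside these events, the delimiter times at which $x$ is recalled are at least $S-r$ apart, so there are at most $\lceil L/(S-r)\rceil$ of them. This proves (c) and completes Theorem~\ref{thm:var}. \qed

\subsubsection{a solution mechanism with pooling}

\begin{theorem}\label{thm:pool}
For all $K,S,T,L$, an orthogonal LT-RNN with $l_2$ pooling and at most $7S$ units solves the variable length copy problem.
\end{theorem}

A pool with one zero entry computes an absolute value. We show that $2S-2$ absolute values suffice to follow the pointer.

Take the timer of Section~\ref{sec:mech} and one more ring, to which symbol $k$ adds $kb_0$. This is an orthogonal system with $3S+3$ units. Let $r_i$ be the content of slot $i$ modulo $S$ in the new ring. At a recall time the target is $r_p$. For $2-S\le i\le S-1$, define
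\[
\Delta_i=r_i-r_{i-1},\qquad s_i=2K\big(p-i+\tfrac12\big).
\]
At recall times these are fixed linear functions of the state, and $|\Delta_i|<K\le|s_i|$. Hence
\[
(-1)^i\big|s_i+(-1)^i\Delta_i\big|=(-1)^i|s_i|+\operatorname{sign}(s_i)\Delta_i .
\]
Since $s_i>0$ exactly when $i\le p$, summing over $i$ and telescoping gives
\begin{equation}\label{eq:tele}
\sum_i(-1)^i\big|s_i+(-1)^i\Delta_i\big|=2K\psi(p)+2r_p-r_{1-S}-r_{S-1},
\end{equation}
where $\psi(p)=\sum_i(-1)^i|p-i+\frac12|$.

The function $\psi$ is affine on the integers from $1-S$ to $S-1$. Indeed, the second difference of $p\mapsto|p-i+\frac12|$ is $1$ at $p=i-1$ and $p=i$, and is $0$ elsewhere. So the second difference of $\psi$ at each interior point is $(-1)^p+(-1)^{p+1}=0$.

Equation \eqref{eq:tele} therefore expresses $r_p$ as a linear function of the state and of $2S-2$ absolute values $|\varphi_i(h)|$, where each $\varphi_i$ is linear. The scores $y(k)=kr_p-k^2/2$ have the same form, and they are uniquely maximized at the target. The blank is handled by $-\Lambda G_t$ as before.

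It remains to make the $\varphi_i$ into coordinates without losing orthogonality. We use a standard dilation. Let $F$ be the matrix with $4S-4$ rows that lists each $\varphi_i$ followed by a zero row. Put $\kappa=1/(1+\|F\|)$ and
\[
E=\begin{pmatrix}\kappa F\\ (I-\kappa^2F^\top F)^{1/2}\end{pmatrix}.
\]
Then $E^\top E=I$, and $E$ has $7S-1$ rows. Append a zero row if this number is odd. Define
\[
V'=EVE^\top+I-EE^\top,\qquad u'_a=Eu_a .
\]
The matrix $V'$ is orthogonal and $V'E=EV$, so the new state is $h'_t=Eh_t$. Its first $2S-2$ pools are $\kappa|\varphi_i(h_t)|$, and $h_t=E^\top h'_t$. All the scores thus have the form $W_Ih'_t+W_PP(h'_t)$. \qed

\subsection{Comparison between the tasks}

The two tasks require the same word to be stored. They differ in how it is addressed. With a fixed delay, the required symbol always arrives at the same coordinate. With a variable delay, the decoder must combine the contents of memory with a pointer, and by \eqref{eq:add} a linear decoder can only add them.

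This separates the failures observed in \cite{HSL}, where networks with 80 units were trained on the variable length problem. The unpooled networks could not have solved it at any width, although Theorem~\ref{thm:var}(b) leaves room for some gain over the baseline. The pooled architecture has no such obstruction. For $S=10$, the word length used in \cite{ASB}, it has an exact solution with 70 units.

\section{Conclusion}

An LT-RNN needs exactly $S$ units to copy $S$ symbols after a known delay, and orthogonality costs nothing. When the delay is uncertain, no width gives an exact solution. The best advantage over guessing is of order $1/\sqrt{\min(L,S)}$, and networks of size independent of $T$ attain it. One pooling layer restores exact copying with $O(S)$ units. These results concern what the networks can represent, and we make no claim that gradient descent finds these weights. The sharp constant in Theorem~\ref{thm:var}(a) and the least width of a pooled solution remain open.

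\begin{thebibliography}{99}
\bibitem{ASB} M. Arjovsky, A. Shah and Y. Bengio. Unitary evolution recurrent neural networks. ICML, 2016.
\bibitem{BSF} Y. Bengio, P. Simard and P. Frasconi. Learning long-term dependencies with gradient descent is difficult. \emph{IEEE Trans. Neural Networks} 5, 1994.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Buck} R. C. Buck. Partition of space. \emph{Amer. Math. Monthly} 50, 1943.
\bibitem{Dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{FKS} E. P. Frady, D. Kleyko and F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. arXiv:1803.00412, 2018.
\bibitem{FOB} A. Fran\c{c}ois, A. Orvieto and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
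\bibitem{GD} A. Gu and T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem{HSL} M. Henaff, A. Szlam and Y. LeCun. Recurrent orthogonal networks and long-memory tasks. ICML, 2016. arXiv:1602.06662.
\bibitem{HS} S. Hochreiter and J. Schmidhuber. Long short-term memory. \emph{Neural Computation} 9, 1997.
\bibitem{Jelassi} S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. Repeat after me: transformers are better than state space models at copying. ICML, 2024.
\bibitem{Lezcano} M. Lezcano-Casado and D. Mart\'inez-Rubio. Cheap orthogonal constraints in neural networks: a simple parametrization of the orthogonal and unitary group. arXiv:1901.08428, 2019.
\bibitem{Lizaire} M. Lizaire, M. Rizvi-Martel, \'E. Dupuis and G. Rabusseau. On the role of depth in the expressivity of RNNs. arXiv:2604.02201, 2026.
\bibitem{Orvieto} A. Orvieto, S. De, C. Gulcehre, R. Pascanu and S. L. Smith. Universality of linear recurrences followed by non-linear projections: finite-width guarantees and benefits of complex eigenvalues. ICML, 2024. arXiv:2307.11888.
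\bibitem{Rock} R. T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17, 1966.
\bibitem{UDO} A. Uselis, A. Dittadi and S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264, 2026.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{WLS} O. L. White, D. D. Lee and H. Sompolinsky. Short-term memory in orthogonal neural networks. \emph{Phys. Rev. Lett.} 92, 2004.
\bibitem{Wisdom} S. Wisdom, T. Powers, J. R. Hershey, J. Le Roux and L. Atlas. Full-capacity unitary recurrent neural networks. arXiv:1611.00035, 2016.
\end{thebibliography}

\end{document}
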